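# Keeping the Criteria Apart: Permutation Equilibria in Peer Prediction for Academic Peer Review

Claude

*Autonomous unpublished manuscript*

**Abstract.** A review form asks for separate scores on several criteria. Prior-free peer prediction guarantees honest reports only up to a relabeling of the signals, and on a review form a relabeling can mix the criteria arbitrarily. We ask whether a mechanism can keep the criteria apart, and show that it can with three reviewers and one paper. We allow arbitrarily correlated paper attributes, heterogeneous reviewers, and halo effects. Our main result is a rigidity theorem: the joint distribution of three reviews, with all labels erased, determines the criteria up to their order and the direction of each scale. We use it to design a mechanism in which honest, full-effort reviewing is a strict equilibrium with the highest aggregate utility. Its only permutation equilibria are those that no prior-free mechanism can remove when reading is free. For five criteria on five-point scales, at most 3840 of the $(3125!)^3$ relabelings survive.

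## 1 Introduction

Srinivasan and Morgenstern (2021) proposed paying reviewers through H-DIPP, a prediction game played over a hierarchy of criteria such as presentation, correctness and contribution. Like most work in peer prediction, their analysis sets aside *permutation equilibria*, in which agents relabel their signals and then behave honestly. Such equilibria are unavoidable when all priors are allowed (Kong and Schoenebeck, 2016).

On a review form, this exception is large. The signal is a vector of scores, so a relabeling is any bijection between score vectors. For example, reviewers could exchange "correct" and "flawed" on well-written papers only. This loses no information, so a payment based on the mutual information between whole reviews does not change. Yet the correctness box no longer reports correctness.

We therefore ask whether a mechanism can ensure that each box holds one criterion. Testing the boxes for independence would fail, because honest scores on different criteria are correlated. Our mechanism tests a different property, as follows:

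1. **Reviewing** (*unchanged*): Three reviewers score the paper on every criterion.
2. **Calibration**: Each submits a *card* describing the three reviewers' error rates, and may bet that the card is inconsistent with her peers' reviews.
3. **Prediction**: Each makes two predictions of one score of a peer.

Section 2 explains why existing mechanisms fall short. Section 3 gives the model, the mechanism and the results. Section 4 covers related work, and Section 5 discusses limitations. All proofs are in Appendix B.

**Main Contributions.** (1) We prove that three noisy ordinal readings of a paper determine the criteria even after arbitrary relabeling (Theorem 1). (2) We give a single-task mechanism in which no relabeling that mixes criteria is an equilibrium, and honest full effort maximizes aggregate utility over all equilibria (Theorem 2). The latter guarantee was left open for H-DIPP. (3) We show that these guarantees survive small errors in the model (Theorem 3) and that the remaining relabelings are unavoidable (Proposition 2).

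## 2 Background

There are two natural ways to apply existing mechanisms to a review form.

### 2.1 Scoring the Whole Review

Target Differential Peer Prediction (TDPP; Schoenebeck and Yu, 2023) can treat a review as one signal. An *expert* predicts a *target's* report, sees a *source's* report, and predicts again. The target is paid the improvement in the expert's log score. Truth-telling then has the highest total payment among equilibria. However, every triple of relabelings gives an equilibrium with the same payments.

### 2.2 Scoring One Criterion at a Time

H-DIPP runs this game criterion by criterion. Let $X_k=(X_k^1,\dots,X_k^T)$ be reviewer $k$'s private scores. Against honest peers, reviewer $A$'s report $z$ on criterion $t$ affects her payment only through

$$
\beta_A^t\log\frac{P(X_A^t=z\mid x_C,x_B^{\le t})}{P(X_A^t=z\mid x_C,x_B^{<t})},\qquad \beta_A^t\ge0. \tag{1}
$$

Assumption 2 of Srinivasan and Morgenstern, adapted from Kong and Schoenebeck (2018), states that

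$$
P(x_k^t\mid x_{k'},x_k^{<t})=P(x_k^t\mid x_{k'}^t,x_k^{<t})\quad\text{for all }t\text{ and }k\ne k'. \tag{2}
$$

This is more restrictive than it appears, and it cannot simply be dropped.

**Proposition 1 (Correlated Criteria).**

(a) *Suppose $P$ has full support and satisfies (2), and the matrix $P(x_A,x_B)$ is invertible. Then the pairs $(X_A^t,X_B^t)$, $t=1,\dots,T$, are mutually independent.*

(b) *There is a prior with two binary criteria, satisfying Definition 2 below, for which the following holds whenever $\beta_A^1>0$. Against honest peers in H-DIPP, reviewer $A$ strictly gains by copying her second score into the first box.*

## 3 A Mechanism for Multi-Criteria Review

**Summary.** We model each score as a noisy reading of one attribute of the paper. Relabeled reviews will turn out to admit no such description, except in trivial cases. The mechanism asks the reviewers to agree on a description and rewards anyone who can profitably bet against it. A separate prediction game rewards effort and information.

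### 3.1 Setup

**Notation.** Criterion $t\in\{1,\dots,T\}$ has scale $\Sigma_t=\{1,\dots,D_t\}$, with $D_t\ge2$. Put $\Sigma=\prod_t\Sigma_t$ and $N=|\Sigma|$. The private scores $(X_A,X_B,X_C)\in\Sigma^3$ have a common prior $P$, known to the reviewers. Submitted reviews are written $\hat X_k$.

**Utility Function.** A reviewer reads the criteria in order before submitting anything. She may stop at any point, depending on the scores she has seen and on independent private randomness. Reading $t$ criteria costs $e_k(t)$, where $0=e_k(0)\le\dots\le e_k(T)\le\bar e$. Her utility is her payment minus this cost.

**Mechanism Design Background.** *Equilibrium* means Bayesian Nash equilibrium, possibly mixed, with integrable log scores. It is *strict* if every deviation that changes a reviewer's behavior with positive probability lowers her expected utility. A *permutation equilibrium* is one in which $\hat X_k=\sigma_k(X_k)$ almost surely, for bijections $\sigma_A,\sigma_B,\sigma_C$ of $\Sigma$. Under a full-support prior, this requires everyone to read all criteria.

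### 3.2 Model Preliminaries

A paper has a hidden attribute vector $\omega\in\Sigma$. A reviewer's score on criterion $t$ depends on $\omega^t$. It may also depend on her own earlier scores, which models the halo effect (Thorndike, 1920).

**Definition 1 (Reading Model).** A *reading model* is a kernel

$$
K(x\mid\omega)=\prod_{t=1}^T K^t(x^t\mid\omega^t,x^{<t}),
$$

where each $K^t(\cdot\mid w,h)$ is a distribution on $\Sigma_t$ and likelihood ratios are monotone:

$$
K^t(a'\mid w',h)\,K^t(a\mid w,h)\ \ge\ K^t(a'\mid w,h)\,K^t(a\mid w',h)\qquad(a<a',\ w<w'). \tag{3}
$$

It is *regular* if (3) is always strict and every matrix $K^t(\cdot\mid\cdot,h)$ is invertible with positive entries.

For example, $K^t(a\mid w,h)\propto\exp(-\lambda_t(a-w-b_t(h))^2)$ is regular for all $\lambda_t>0$ and all bias functions $b_t$. Up to row and column scalings, it is the Vandermonde matrix $(e^{2\lambda_t aw})$.

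**Definition 2 (Rubric Prior).** A *rubric prior* has the form

$$
P(x_A,x_B,x_C)=\sum_{\omega\in\Sigma}\pi(\omega)\,K_A(x_A\mid\omega)\,K_B(x_B\mid\omega)\,K_C(x_C\mid\omega), \tag{4}
$$

where $\pi$ is any full-support distribution and $K_A,K_B,K_C$ are regular reading models.

Say that criterion $t'$ *influences* criterion $t>t'$ if some reviewer's matrix $K_k^t(\cdot\mid\cdot,h)$ depends on $h^{t'}$.

**Definition 3 (Admissible Symmetry).** A *symmetry* is a map $\sigma:\Sigma\to\Sigma$ of the form $(\sigma x)^{\tau(t)}=\rho_t(x^t)$. Here $\tau$ permutes criteria with equal scale sizes, and each $\rho_t$ is the identity or the reversal $a\mapsto D_t+1-a$. It is *admissible* if $\tau(t')<\tau(t)$ whenever $t'$ influences $t$. We write $G(P)$ for the set of admissible symmetries.

For $\sigma\in G(P)$, define $K_k^\sigma(\sigma x\mid\sigma\omega)=K_k(x\mid\omega)$. This is again a regular reading model. Reversing both rows and columns preserves (3), and every criterion still follows those that influence it.

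**Theorem 1 (Rigidity).** *Let $P$ be a rubric prior and let $\sigma_A,\sigma_B,\sigma_C$ be bijections of $\Sigma$. The law of $(\sigma_AX_A,\sigma_BX_B,\sigma_CX_C)$ is a rubric prior if and only if $\sigma_A=\sigma_B=\sigma_C\in G(P)$. Moreover, the representation (4) is unique, so $G(P)$ depends only on $P$.*

The theorem holds for every rubric prior, including those with identical reviewers or identical criteria. We always have $2^T\le|G(P)|\le 2^T\,T!$. Halo effects make the set smaller: if each criterion influences the next, the order of the hierarchy is determined too, and $|G(P)|=2^T$.

### 3.3 Mechanism and Payments

The roles (expert, target, source) $=(k,i,j)$ range over $(A,B,C)$, $(B,C,A)$ and $(C,A,B)$. A *card* is a triple $\kappa=(\hat K_A,\hat K_B,\hat K_C)$ of reading models, not necessarily regular. A *challenge* by $k$ is a function $g:\Sigma^2\to[0,1]$ of her peers' reviews, and $g=0$ means no challenge. Its price under $\kappa$ is

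$$
c_\kappa(g)=\max_{\omega}\sum_{y,z}g(y,z)\,\hat K_i(y\mid\omega)\,\hat K_j(z\mid\omega)+\sum_{y,z}g(y,z)^2 .
$$

> **Mechanism 1 (Audited DIPP).** Hyperparameters: $\alpha,\beta>0$ and $\gamma\ge0$.
>
> 1. Each reviewer $k$ simultaneously submits a review $\hat x_k$, a card $\kappa_k$ and a challenge $g_k$.
> 2. The mechanism draws a criterion $t$ uniformly. Each expert $k$ is shown $\hat x_i^{<t}$ and gives a prediction $p_k$ of $\hat x_i^t$. She is then shown all of $\hat x_j$ and gives a second prediction $p_k^+$. She is shown nothing else.
> 3. Let $L_k=T\log p_k(\hat x_i^t)$ and $L_k^+=T\log p_k^+(\hat x_i^t)$. The expert receives $\alpha(L_k+L_k^+)$, the target $\beta(L_k^+-L_k)$, and the source $-2\alpha L_k$.
> 4. Each reviewer $k$ receives $g_k(\hat x_i,\hat x_j)-c_{\kappa_k}(g_k)$.
> 5. A reviewer is *flagged* if the three cards are not all equal or one of her **peers** challenges. A flagged reviewer pays $2$. She pays a further $\gamma$ unless her review is $(1,\dots,1)$.

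The default review $(1,\dots,1)$ lets a reviewer who expects to be flagged avoid the larger fine. This deviation is what breaks the unwanted permutation equilibria.

### 3.4 Equilibria

The hyperparameters require only $\bar e$ and lower bounds on two numbers:

$$
\delta=\min I(X_i^T;X_j\mid X_k,\ X_i^{<T}=h),\qquad m=\min P(x_j\mid x_i,x_k).
$$

The minima range over all orderings of the reviewers and all values. Both are positive for a rubric prior (Lemma 1).

For $\sigma\in G(P)$, the *$\sigma$-profile* is the following. Every reviewer reads all criteria, submits $\sigma X_k$ and the card $(K_A^\sigma,K_B^\sigma,K_C^\sigma)$, does not challenge, and predicts by Bayes' rule. Honest reviewing is the case $\sigma=\mathrm{id}$.

**Theorem 2 (Equilibria).** *Let $P$ be a rubric prior and let $\alpha,\beta>2\bar e/\delta$.*

(a) *Every $\sigma$-profile is a strict equilibrium, and all of them give the same expected utilities.*

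(b) *No equilibrium has higher aggregate utility than honest reviewing. In any equilibrium with equal aggregate utility, all reviewers read every criterion and submit $\sigma X_k$ for one common $\sigma\in G(P)$.*

(c) *If $\gamma>\beta m^{-1}\log(1/m)$, every permutation equilibrium has $\sigma_A=\sigma_B=\sigma_C\in G(P)$.*

(d) *If $\beta\delta\ge\bar e+2\alpha\log N$, honest reviewing gives every reviewer nonnegative expected utility.*

An exact audit would flag honest reviewers whenever the model is slightly wrong. A fee for challenging prevents this.

**Theorem 3 (Robustness).** *For every rubric prior $P$ there are $\eta>0$ and a neighborhood $U$ of $P$, in the simplex of all distributions on $\Sigma^3$, with the following property. If every nonzero challenge costs an extra $\eta$, then Theorem 2 holds at every $P'\in U$. The set $G(P)$ and the cards are taken from $P$, while $\delta$, $m$ and the predictions are computed from $P'$.*

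Finally, the relabeling argument of Kong and Schoenebeck (2016) shows that $G(P)$ cannot be reduced.

**Proposition 2 (Optimality).** *Let reading be free, let $P$ be a rubric prior, and let $\sigma\in G(P)$. Suppose a mechanism has an equilibrium with honest reviews both at $P$ and at the relabeled rubric prior $\sigma P$. Then it has an equilibrium at $P$ with reviews $\sigma X_k$. If both honest equilibria maximize aggregate utility among equilibria, so does this one.*

**Remark (Positive Halo).** Suppose it is known that raising score $t-1$ strictly raises the mean of $K_k^t(\cdot\mid w,h)$, for all $k$, $w$ and $t\ge2$. The mechanism can then accept only cards with the weak version of this property. The order of the criteria is fixed, and reversing just one of two consecutive scales gives a forbidden card. By Lemma 4, two relabelings remain: the identity and the reversal of every scale.

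## 4 Related Work

### 4.1 Information Elicitation without Verification

Kong and Schoenebeck (2016) identified permutation equilibria as an obstacle for mechanisms that do not know the prior. Schoenebeck and Yu (2023) made truth-telling the best-paid equilibrium for three heterogeneous agents, tied with all permutations. Kong, Ligett and Schoenebeck (2016) break such ties for binary signals by using a known prior.

The closest recent result is by Chen, Feng, Schoenebeck and Yu (2026). They elicit rankings of exchangeable items and make truth-telling best up to global reversal, among index-equivariant strategies. We elicit scores on criteria that need not be exchangeable, and we place no restriction on strategies. Under our mechanism the unwanted relabelings cease to be equilibria, although our reports are more demanding than theirs.

Frongillo (2026) shows that strategies mixing several tasks break the informed truthfulness of the determinant mutual information mechanism. Yu and Zhang (2026) audit reports against cheap signals sampled by the principal. Our audit uses no outside signal. Unanimous announcements backed by challenges come from implementation theory (Maskin, 1999), and bets on correlated reports go back to Crémer and McLean (1988).

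### 4.2 Identifiability of Latent Variable Models

Rubric priors extend the rater model of Dawid and Skene (1979). That three views identify a latent class is classical (Kruskal, 1977; Allman, Matias and Rhodes, 2009), and the rank-one step in Lemma 4 is a standard form of that argument. Work on several discrete latent variables, such as Lee and Gu (2025), takes the observed coordinates as given. Gresele et al. (2019) recover independent continuous sources from smoothly mixed views.

Our new step is Lemma 3, which recovers both the hidden and the observed coordinates from arbitrary bijections of a finite set. It uses Gauss's lemma, in the manner of classical results on factoring fair dice, and Chebyshev's covariance inequality.

## 5 Discussion

**Reporting Burden.** Each reviewer makes two predictions, compared with $2T$ in H-DIPP, but also submits a card. Without halo effects, a card is $3T$ confusion matrices. With unrestricted halo effects, its size is exponential in $T$. It never includes the distribution $\pi$ of papers.

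**Common Prior Assumption.** Agreement on a card relies on an exact common prior. Theorem 3 allows that prior to lie outside the model, but does not allow the reviewers to disagree about it.

**Size of the Fine.** Since $m\le1/N$, the fine in Theorem 2(c) is large. Honest reviewers never pay it, and parts (a), (b) and (d) hold with $\gamma=0$.

**Remaining Questions.** We rank equilibria that destroy information below honesty, but do not eliminate them. That ranking concerns aggregate utility. We give no explicit size for the neighborhood in Theorem 3, and we do not know whether two reviewers suffice to identify the criteria.

## References

- Allman, E., Matias, C., and Rhodes, J. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*.
- Chen, Y., Feng, S., Schoenebeck, G., and Yu, F.-Y. (2026). Information elicitation by ordinal agreement. arXiv:2611.08366.
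- Crémer, J. and McLean, R. (1988). Full extraction of the surplus in Bayesian and dominant strategy auctions. *Econometrica*.
- Dawid, A. P. and Skene, A. M. (1979). Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*.
- Frongillo, R. (2026). Joint-task truthfulness of the DMI mechanism. arXiv:2606.19618.
- Gresele, L., Rubenstein, P., Mehrjou, A., Locatello, F., and Schölkopf, B. (2019). The incomplete Rosetta Stone problem. *UAI*.
- Kong, Y., Ligett, K., and Schoenebeck, G. (2016). Putting peer prediction under the micro(economic)scope and making truth-telling focal. arXiv:1603.07319.
- Kong, Y. and Schoenebeck, G. (2016). Equilibrium selection in information elicitation without verification via information monotonicity. arXiv:1603.07751.
- Kong, Y. and Schoenebeck, G. (2018). Eliciting expertise without verification. arXiv:1802.08312.
- Kruskal, J. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions. *Linear Algebra and its Applications*.
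- Lee, S. and Gu, Y. (2025). On theoretical identifiability of discrete latent causal graphical models. arXiv:2505.18410.
- Maskin, E. (1999). Nash equilibrium and welfare optimality. *Review of Economic Studies*.
- Schoenebeck, G. and Yu, F.-Y. (2023). Two strongly truthful mechanisms for three heterogeneous agents answering one question. *ACM Transactions on Economics and Computation*.
- Srinivasan, S. and Morgenstern, J. (2021). Auctions and peer prediction for academic peer review. arXiv:2109.00923.
- Thorndike, E. (1920). A constant error in psychological ratings. *Journal of Applied Psychology*.
- Yu, F.-Y. and Zhang, Y. (2026). Speakeasy: auditing cheap signals in peer prediction. arXiv:2612.31719.

## Appendix A: Relationship to H-DIPP and TDPP

- **What is revealed.** H-DIPP reveals the source's earlier scores before the first prediction. We reveal the target's. By the chain rule, steps 2 and 3 then give an unbiased estimate of a weighted TDPP payment on whole reviews.
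- **Source payment.** H-DIPP omits TDPP's source payment because the source could influence first predictions. Here she cannot, so we restore it.
- **Effort.** H-DIPP fixes the number of criteria read in advance. We also allow a reviewer to stop because of what she has read.

## Appendix B: Proofs

### B.1 Correlated Criteria

**Proof of Proposition 1.** (a) Write $x_A=(a,u)$ and $x_B=(b,v)$, where $u,v$ are the last scores. By (2) and the chain rule, $P(b\mid a,u)=P(b\mid a)$, so $P(u\mid a,b)=P(u\mid a)$. Together with the symmetric statement, this gives

$$
P(u,v\mid a,b)=P(u\mid a)P(v\mid u,b)=P(v\mid b)P(u\mid v,a).
$$

Hence $P(v\mid u,b)/P(v\mid b)=P(u\mid v,a)/P(u\mid a)$. The left side is free of $a$ and the right side is free of $b$, so both equal a function $J(u,v)$.

If $Jz=0$, then $f(b,v)=z(v)/P(v\mid b)$ satisfies $\mathbb E[f(X_B)\mid X_A]=0$, which forces $z=0$. So $J$ is invertible. Since $\sum_vJ(u,v)P(v\mid b)=1$ for all $u$ and $b$, the distribution $P(v\mid b)$ does not depend on $b$. Likewise $P(u\mid a)$ does not depend on $a$.

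Thus the last pair is independent of the earlier pairs, and the joint matrix is a Kronecker product. Its factor for the first $T-1$ criteria is invertible and satisfies (2). Induction finishes the proof.

(b) Code the scores as $\pm1$. Let $\omega^1=\omega^2=w$ be uniform, and let each of the six scores be $w$ times an independent random sign. The signs have mean $1/4$ for $X_A^1$, mean $1/2$ for $X_A^2,X_B^1,X_B^2$, and mean $0$ for $C$'s scores.

For $t=1$, (1) equals $\beta_A^1\log(1+zx_B^1/8)$. The unique best report is the sign of $\mathbb E[X_B^1\mid x_A]$. When $x_A^1\ne x_A^2$, this expectation is $x_A^2/7$, so copying is strictly better. This prior has full support and is a limit of rubric priors, obtained by perturbing $\pi$ and $C$'s accuracy. The strict preference persists nearby. ∎

### B.2 Rigidity

We view a kernel as a matrix with rows $x$ and columns $\omega$.

**Lemma 1.** *A regular reading model is invertible. For a rubric prior and each fixed $x_k$, the slice $\big(P(x_i,x_j,x_k)\big)_{x_i,x_j}$ is invertible. Consequently, distinct values of $x_i$ give distinct laws $P(X_j\mid x_i,x_k)$, and $\delta,m>0$.*

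*Proof.* Let $K'$ be the product of the first $T-1$ factors. For fixed $h$, the rows indexed by $(h,a)$, $a\in\Sigma_T$, span $K'(h\mid\cdot)\otimes\mathbb R^{\Sigma_T}$. By induction, all rows together span $\mathbb R^\Sigma$.

The slice is $K_i\,\mathrm{diag}\big(\pi(\omega)K_k(x_k\mid\omega)\big)K_j^\top$. It is therefore invertible, and no two of its rows are proportional. With full support, this gives the remaining claims. ∎

**Lemma 2 (Uniform Sums).** *Let $Y_1,\dots,Y_T$ be independent real random variables, each taking finitely many values with rational probabilities. If their sum is uniform on its support, then the sum determines every $Y_s$.*

*Proof.* Let $F_s=\sum_v n_s(v)z^v$ be the formal generating function of $Y_s$, scaled so that its coefficients are positive integers with greatest common divisor 1. Given a prime $p$, let $v_s$ be the largest exponent with $p\nmid n_s(v_s)$. In $\prod_sF_s$, the coefficient of $z^{\sum_s v_s}$ is congruent to $\prod_s n_s(v_s)\not\equiv0$ modulo $p$.

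So the coefficients of the product have greatest common divisor 1. By uniformity they are all equal, hence all equal to 1. Every tuple of values contributes at least 1, so no two tuples have the same sum. ∎

**Lemma 3 (One Reviewer).** *Let $K$ be a regular reading model and $\hat K$ any reading model. Suppose bijections $\sigma,\rho$ of $\Sigma$ satisfy*

$$
\hat K(\sigma x\mid\rho\omega)=K(x\mid\omega)\quad\text{for all }x,\omega. \tag{5}
$$

*Then $\sigma=\rho$ is a symmetry, and its permutation $\tau$ satisfies $\tau(t')<\tau(t)$ whenever $K^t(\cdot\mid\cdot,h)$ depends on $h^{t'}$.*

*Proof.* Write $\nu=\rho\omega$. By (5), all factors of $\hat K$ are positive, and each function $\ell_x(\omega)=\log K(x\mid\omega)$ has the form $\sum_s u_s(\nu^s)$. Call such functions *$\nu$-additive*. Give $\omega$ the uniform distribution. Then $\nu$ is also uniform, so its coordinates are independent.

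*Step 1: For each $t$ there are functions $y_{t1},\dots,y_{tT}$ such that $\omega^t$ and the tuple $(y_{ts}(\nu^s))_s$ determine each other.*

We use downward induction on $t$. Take $x,x'$ that differ only in coordinate $t$, with $x^t<x'^t$. The factors before $t$ cancel, so

$$
\ell_{x'}(\omega)-\ell_x(\omega)=f(\omega^t)+r(\omega^{>t})=\sum_su_s(\nu^s). \tag{6}
$$

Here $f$ is strictly increasing by regularity, and we normalize it so that $\min f=0$.

Let $B_s(v)=\{v':y_{t's}(v')=y_{t's}(v)\text{ for all }t'>t\}$. By the induction hypothesis, the level set of $\omega^{>t}$ through a given point is the box $\prod_sB_s(\nu^s)$ in $\nu$-coordinates. For $t=T$ this box is the whole space. Minimizing (6) over the level set gives $r(\omega^{>t})=\sum_s\min_{B_s(\nu^s)}u_s$. Therefore

$$
f(\omega^t)=\sum_sy_{ts}(\nu^s),\qquad\text{where }y_{ts}(v):=u_s(v)-\min_{B_s(v)}u_s .
$$

The summands are independent with rational probabilities, and their sum is uniform on $D_t$ values. By Lemma 2, $\omega^t$ determines every summand. The summands determine $\omega^t$ because $f$ is injective.

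Now consider the array $(y_{ts}(\nu^s))_{t,s}$. Row $t$ is equivalent to $\omega^t$. Column $s$ is equivalent to $\nu^s$: if two values of $\nu^s$ gave the same column, exchanging them would leave $\omega$ unchanged, although $\rho$ is a bijection.

*Step 2: Each row has exactly one nonconstant entry.*

There is at least one, since $D_t\ge2$. Suppose $y_{ts}$ and $y_{ts'}$ are both nonconstant, with $s\ne s'$. The entries of a row are independent, so all combinations of their values occur. Starting from a value $w_{00}$ of $\omega^t$, we can therefore obtain values $w_{10},w_{01},w_{11}$ by changing entry $s$, entry $s'$, or both.

Fix the other coordinates of $\omega$ to obtain four points $\omega_{00},\omega_{10},\omega_{01},\omega_{11}$. Their arrays differ only in positions $(t,s)$ and $(t,s')$. Reading by columns, the four points form a rectangle in the coordinates $\nu^s,\nu^{s'}$. By $\nu$-additivity,

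$$
\ell_x(\omega_{00})+\ell_x(\omega_{11})=\ell_x(\omega_{10})+\ell_x(\omega_{01})\quad\text{for all }x.
$$

Fix a history $h$ and put $p_{bc}=K^t(\cdot\mid w_{bc},h)$. Cancelling the other criteria gives $p_{00}p_{11}=p_{10}p_{01}$ pointwise.

Under $p_{00}$, the ratios $U=p_{10}/p_{00}$ and $V=p_{01}/p_{00}$ then satisfy $\mathbb EU=\mathbb EV=\mathbb E[UV]=1$, so their covariance is zero. But both are strictly monotone by regularity. Hence in

$$
\operatorname{Cov}(U,V)=\sum_{a<a'}p_{00}(a)p_{00}(a')\big(U(a')-U(a)\big)\big(V(a')-V(a)\big)
$$

all terms are nonzero and have the same sign. This is a contradiction.

Let $\tau(t)$ be the column of the nonconstant entry in row $t$. Every column has a nonconstant entry, so $\tau$ is a permutation. It follows that $\nu^{\tau(t)}=\rho_t(\omega^t)$ for a bijection $\rho_t$. In particular, $D_{\tau(t)}=D_t$.

*Step 3: Each $\rho_t$ is the identity or the reversal, and $(\sigma x)^{\tau(t)}=\rho_t(x^t)$.*

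For fixed $x$, both sides of (5) are now products of positive functions of the separate coordinates $\omega^t$. Corresponding factors are therefore proportional. With $s=\tau(t)$,

$$
\hat K^s\big((\sigma x)^s\mid\rho_tw,(\sigma x)^{<s}\big)=c_t(x)\,K^t(x^t\mid w,x^{<t})\quad\text{for all }w, \tag{7}
$$

where $c_t(x)>0$.

We use induction on $s$. Fix all coordinates of $x$ except $x^t=a$, and write $(\sigma x)^s=\phi(a)$. The history $h=x^{<t}$ is fixed. By the induction hypothesis, so is $\hat h=(\sigma x)^{<s}$. For $a<a'$, (7) shows that

$$
w\longmapsto\frac{\hat K^s(\phi(a')\mid\rho_tw,\hat h)}{\hat K^s(\phi(a)\mid\rho_tw,\hat h)}
$$

is strictly increasing. Thus $\phi(a')\ne\phi(a)$. By (3) for $\hat K$, the map $\rho_t$ is increasing if $\phi(a')>\phi(a)$, and decreasing otherwise. The same case must hold for every pair $a<a'$. So $\phi$ and $\rho_t$ are strictly monotone self-maps of $\{1,\dots,D_t\}$ in the same direction, and hence equal.

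*Step 4: The order condition.*

With the other coordinates of $x$ still fixed, sum (7) over $a=x^t$. This gives $\sum_a(c_t(x)-1)K^t(a\mid w,h)=0$ for all $w$, and invertibility yields $c_t\equiv1$. So the matrix $K^t(\cdot\mid\cdot,x^{<t})$ is determined by $(\sigma x)^{<\tau(t)}$, that is, by the scores $x^{t'}$ with $\tau(t')<\tau(t)$. ∎

Given bijections $(\sigma_A,\sigma_B,\sigma_C)$, let $M_{k,y}$ be the law of $(\sigma_iX_i,\sigma_jX_j)$ given $X_k=y$. Say that a card *fits at $k$* if every $M_{k,y}$ is a mixture of the product laws $\hat K_i(\cdot\mid\omega)\otimes\hat K_j(\cdot\mid\omega)$, $\omega\in\Sigma$.

**Lemma 4 (Three Reviewers).** *Let $P$ have a representation (4). If a card fits at $B$ and at $C$, then $\sigma_A=\sigma_B=\sigma_C$ is an admissible symmetry $\sigma$, and the card is $(K_A^\sigma,K_B^\sigma,K_C^\sigma)$.*

*Proof.* Take $k\in\{B,C\}$, with peers $i,j$. Let $Q_i$ be $K_i$ with its rows relabeled by $\sigma_i$, and define $Q_j$ likewise. Then

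$$
M_{k,y}\ \propto\ Q_i\,\mathrm{diag}\big(\pi(\omega)K_k(y\mid\omega)\big)\,Q_j^\top .
$$

This matrix is invertible and lies in the linear space $S=\{\hat K_i\Delta\hat K_j^\top:\Delta\text{ diagonal}\}$. So $\hat K_i$ and $\hat K_j$ are invertible.

Since $K_k$ is invertible and $\pi>0$, linear combinations over $y$ show that $S$ contains each rank-one matrix $Q_i(\cdot\mid\omega)Q_j(\cdot\mid\omega)^\top$. The corresponding $\Delta$ has rank one, so it has a single nonzero entry, at a position we call $\rho\omega$. Columns are probability vectors, so

$$
\hat K_i(\sigma_ix\mid\rho\omega)=K_i(x\mid\omega),\qquad \hat K_j(\sigma_jx\mid\rho\omega)=K_j(x\mid\omega).
$$

The map $\rho$ is a bijection because the columns of $K_i$ are distinct. By Lemma 3, $\sigma_i=\rho=\sigma_j$ is a symmetry that respects the influences in both $K_i$ and $K_j$. The two pairs $\{i,j\}$ share $A$ and cover all three reviewers. ∎

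**Proof of Theorem 1.** If the relabeled law is a rubric prior, its reading models form a card that fits at every reviewer, and Lemma 4 applies. Conversely, for admissible $\sigma$, the kernels $K_k^\sigma$ and the distribution $\pi\circ\sigma^{-1}$ represent the relabeled law.

Lemma 4 with identity relabelings shows that the kernels in (4) are unique. Then $\pi$ is determined by the marginal $K_A\,\mathrm{diag}(\pi)K_B^\top$. ∎

### B.3 Equilibria

**Lemma 5 (Challenges).** *Let the reviews be $\sigma_kX_k$.*

(i) *If $\sigma_A=\sigma_B=\sigma_C=\sigma\in G(P)$, then under the card $(K_k^\sigma)_k$ every nonzero challenge has negative expected profit, for every reviewer and signal.*

(ii) *For any other triple of bijections and any card, $B$ or $C$ has a signal at which some challenge has positive expected profit.*

*Proof.* In (i) the card fits, so the expected payout is at most the first term of the price.

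In (ii), Lemma 4 gives some $M_{k,y}$, with $k\in\{B,C\}$, outside the convex hull of the card's product laws. Take a strictly separating function $g$, shifted and scaled into $[0,1]$. For small $\varepsilon>0$, the challenge $\varepsilon g$ is profitable, since its linear gain exceeds the quadratic term of the price. ∎

Let $R_k$ be reviewer $k$'s private randomness, and let $Z_k$ consist of $R_k$ and the scores she reads. Let $q_k$ be the probability that she does not read criterion $T$. For a role assignment $(k,i,j)$, put $I_k=I(X_i;X_j\mid X_k)$.

**Lemma 6 (Lost Information).** *Every strategy of $i$ satisfies $I(\hat X_i;X_j\mid X_k)\le I_k-\delta q_i$. If $I(\hat X_i;X_j\mid X_k)=I_k$, then $\hat X_i$ is almost surely a fixed bijection of $X_i$.*

*Proof.* Whether $i$ stops early is a function of $(R_i,X_i^{<T})$. Let $Y$ be this pair if she stops early, and $(R_i,X_i)$ otherwise. Her review is a function of $Y$. By the chain rule and the independence of $R_i$,

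$$
I_k-I(Y;X_j\mid X_k)=I(X_i^T;X_j\mid X_k,Y)\ge\delta q_i .
$$

Data processing gives the first claim.

If $I(\hat X_i;X_j\mid X_k)=I_k$, then $I(X_i;X_j\mid X_k,\hat X_i)=0$. By Lemma 1, two distinct signals cannot then produce the same review with positive probability. The $N$ signals thus have disjoint nonempty sets of reviews in a set of size $N$, so each has exactly one. ∎

We will also use a formula for the target payment. Suppose $k$ and $j$ read everything, $j$ reports through a bijection, and $k$ predicts by Bayes' rule on the premise that $\hat X_i=\sigma_iX_i$. Averaged over $t$, the target payment for the review $\sigma_ix'$ is

$$
\beta\log\frac{P(X_i=x'\mid x_k,x_j)}{P(X_i=x'\mid x_k)}=\beta\log\frac{P(x_j\mid x_k,X_i=x')}{P(x_j\mid x_k)}. \tag{8}
$$

A target with signal $x$ who submits $\sigma_ix'$ in place of $\sigma_ix$, for $x'\ne x$, therefore loses

$$
\beta\,\mathbb E\Big[\mathrm{KL}\big(P(X_j\mid X_k,x)\,\big\|\,P(X_j\mid X_k,x')\big)\ \Big|\ X_i=x\Big]\ \in\ \big(0,\ \beta\log(1/m)\big]. \tag{9}
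$$

Positivity follows from Lemma 1, and the upper bound from the definition of $m$.

**Lemma 7 (Passing the Audit).** *Consider a permutation equilibrium. Suppose that for some signal $x$ and card $\kappa$, reviewer $A$ is flagged with probability less than $m$ when she has signal $x$ and submits $\kappa$. Then $\sigma_A=\sigma_B=\sigma_C\in G(P)$.*

*Proof.* For $k\in\{B,C\}$ and every $y$, we have $P(X_k=y\mid X_A=x)\ge m$. So with positive probability $k$ has signal $y$, submits $\kappa$, and does not challenge. Her own challenge affects her payment only through step 4. Hence no challenge is profitable for her at $y$ under $\kappa$. Lemma 5(ii) gives the claim. ∎

**Proof of Theorem 2.**

(a) Let reviewer $i$ deviate from the $\sigma$-profile, and consider each part of her utility.

- *Source payment.* This is unchanged, since the first prediction is made before her review is shown.
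- *Expert payment.* This is maximized by reading everything and predicting by Bayes' rule. After full reading, any other prediction is strictly worse.
- *Audit.* A different card costs at least 2, while a challenge earns at most 1. With the prescribed card, a nonzero challenge loses in expectation at every signal by Lemma 5(i), and hence also under partial information.
- *Target payment and effort.* By (8), Gibbs' inequality and Lemma 6, her expected target payment is at most $\beta(I_k-\delta q_i)$, compared with $\beta I_k$ in the profile. She saves at most $\bar eq_i$ in effort. Since $\beta\delta>\bar e$, any $q_i>0$ is strictly worse. If $q_i=0$, any misreport is strictly worse by (9).

So the profile is a strict equilibrium. Its expected payments are combinations of conditional entropies, which do not depend on $\sigma$. Its aggregate utility is

$$
W^*=(\alpha+\beta)\sum_kI_k-\sum_ke_k(T).
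$$

(b) Fix any equilibrium. A reviewer's predictions affect her own utility only through her expert payment, so they are almost surely her posteriors. By the chain rule,

$$
\mathbb EL_k=-H(\hat X_i\mid Z_k),\qquad\mathbb EL_k^+=-H(\hat X_i\mid Z_k,\hat X_j).
$$

Define the nonnegative quantities

$$
d_k=H(\hat X_i\mid Z_k)-H(\hat X_i\mid X_k),\qquad d_k^+=H(\hat X_i\mid Z_k,\hat X_j)-H(\hat X_i\mid X_k,\hat X_j).
$$

Reviewer $k$ could read everything, submit the same review, card and challenge as before, and use the extra scores only in her predictions. This gains $\alpha(d_k+d_k^+)$ and costs at most $\bar eq_k$. Hence $d_k\le\bar eq_k/\alpha$. Data processing and Lemma 6 now give

$$
\begin{aligned}
\mathbb E[L_k^+-L_k]&=I(\hat X_i;\hat X_j\mid X_k)+d_k-d_k^+\\
&\le I(\hat X_i;X_j\mid X_k)+\bar eq_k/\alpha\ \le\ I_k-\delta q_i+\bar eq_k/\alpha .
\end{aligned} \tag{10}
$$

The payments in step 3 sum to $(\alpha+\beta)\sum_k(L_k^+-L_k)$. If nobody is flagged, steps 4 and 5 pay zero. Otherwise at least two reviewers are flagged, and those steps pay at most $3-4=-1$ in total. The aggregate utility $W$ therefore satisfies

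$$
W\le W^*-\Big[(\alpha+\beta)\Big(\delta-\frac{\bar e}{\alpha}\Big)-\bar e\Big]\sum_kq_k-\Pr[\text{someone is flagged}].
$$

The bracket is positive because $\alpha,\beta>2\bar e/\delta$. Thus $W\le W^*$.

Equality forces every $q_k$ to be zero, nobody to be flagged almost surely, and equality throughout (10). By Lemma 6 the equilibrium is a permutation equilibrium, and Lemma 7 applies.

(c) In a permutation equilibrium, every history shown to an expert has positive probability, so (9) applies. Choose $x$ with $\sigma_Ax\ne(1,\dots,1)$. At signal $x$, reviewer $A$ could switch to the default review and change nothing else. She would lose at most $\beta\log(1/m)$ and would save $\gamma$ whenever she is flagged. So, for almost every card she uses at $x$, she is flagged with probability at most $\beta\log(1/m)/\gamma<m$. Lemma 7 applies.

(d) Under honest reviewing, the expected expert payment is at least $-2\alpha\log N$, and the source payment is nonnegative. The expected target payment is $\beta I_k\ge\beta\delta$ by the chain rule. Effort costs at most $\bar e$. ∎

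**Proof of Theorem 3.** The proof of Theorem 2 used only four facts: full support, invertible slices, the two conclusions of Lemma 5, and the bound of 1 on the profit from a challenge. The first two hold near $P$, and the fee preserves the last. It remains to check Lemma 5.

Let $v(M,\kappa)=\max_g\{\mathbb E_Mg-c_\kappa(g)\}$, computed without the fee. This function is continuous, and the sets of laws and cards are compact. At $P$, for each triple in Lemma 5(ii),

$$
\max_{k\in\{B,C\},\ y}v(M_{k,y},\kappa)>0\quad\text{for every card }\kappa .
$$

There are finitely many triples, so these maxima have a common lower bound $r>0$. In the cases of Lemma 5(i), $v=0$.

Set $\eta=r/2$. By uniform continuity, there is a neighborhood of $P$ on which all these values change by less than $r/2$. On that neighborhood, both conclusions of Lemma 5 hold after the fee is charged. ∎

**Proof of Proposition 2.** With free reading, the game at $\sigma P$ is the game at $P$ with each signal $x$ renamed $\sigma x$. The honest equilibrium at $\sigma P$ is therefore an equilibrium at $P$ with reviews $\sigma X_k$. Renaming signals preserves all equilibria and their utilities, so it also preserves maximality. ∎
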